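# REPRESENTATION RECOVERY IN PAIRED FLOW MATCHING: A SHORT PROOF BY ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paired flow matching trains an encoder through velocity prediction alone. Its main guarantee is that, for a Lipschitz velocity field, the population loss bounds the error of recovering an observation from its representation. The existing proof conditions on both representations, estimates two different conditional variances using independent copies, and then recombines them. We give a shorter proof with the same hypotheses and constant. The recovery errors of the source and target are orthogonal vectors in $L^2$. One estimate bounds their inner products with the velocity error, and Bessel's inequality gives the result. A three-point example shows that the constant is optimal.

## 1 INTRODUCTION

An encoder trained without a reconstruction loss has no explicit instruction to preserve its input. Paired flow matching (PairedFM; Anonymous, 2027) is one such method. It adapts flow matching (Lipman et al., 2023) to pairs of observations: a velocity field predicts their difference from an interpolated point and their two representations. Theorem 1 of Anonymous (2027) shows that accurate prediction nevertheless forces each representation to retain its observation. Specifically,

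$$\text{mean-square recovery error}\ \le\ \frac{\text{population loss}}{\beta[L]},$$

where $L(t)$ bounds the spatial Lipschitz constant of the velocity at time $t$, and

$$\beta[L]=\int_0^1\Big[(1-tL(t))_+^2+(1-(1-t)L(t))_+^2\Big]\,dt,\qquad u_+=\max\{u,0\}. \tag{1}$$

We prove this theorem by reading the two squares in (1) as the two terms of Bessel's inequality. The corresponding orthogonal directions are the parts of the source and target that their representations fail to predict.

**Contributions.**

1. **A simpler proof at full strength.** We obtain the observation bound from the orthogonality of conditional expectation, Cauchy–Schwarz, and Bessel's inequality for two vectors. The latent bound follows by a short standard step (Theorem 1, proved in Appendix A.1). We assume no result of the original paper.
2. **Optimality of the constant.** For every integrable $L$, the coefficient $\beta[L]$ is best possible in both bounds (Proposition 1).

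### 1.1 Related work

**Representation recovery.** Theorem 1 is due to Anonymous (2027), whose Appendix B.1 contains the only earlier proof we know. The underlying mechanism is also theirs: changing the target moves the displacement at rate one but moves the interpolated point only at rate $t$. We keep their arguments for the positivity of $\beta[L]$ and for the passage from observations to latent variables. We replace the main part of their proof, the lower bound on the loss. Kumar & Kargaran (2026) use conditionally independent pairs, much as the original proof does, to bound the risk of Lipschitz decoders from below.

**Information in flow objectives.** Wang et al. (2026) characterize sufficient encoders by a vanishing midpoint velocity. Cao (2026) decomposes the conditional flow matching risk orthogonally and, for Gaussian paths, identifies the encoders with no representation gap. Huang & Huang (2026) bound generation error from below by the part of a conditional mean that a frozen representation discards, and pass to velocity error through flow stability. These results concern other objectives and do not supply the coefficient (1).

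**Projection bounds.** Bounding a variance from below by projecting onto functions of the separate independent inputs goes back to Hoeffding (1948) and Hájek (1968). Testing against a centered variable and applying Cauchy–Schwarz is the Cramér–Rao argument, which Cacoullos (1982) adapted to variance lower bounds. Our proof is an application of these classical ideas, with the two recovery errors as test vectors.

## 2 PAIRED FLOW MATCHING

### 2.1 Problem setup

Let $Y$ be a random vector in $\mathbb R^D$ with support $\mathcal Y$ and $\mathbb E\|Y\|^2<\infty$. Fix a measurable encoder $h:\mathbb R^D\to\mathbb R^k$ and a measurable velocity field $v(z,t\mid c_0,c_1)\in\mathbb R^D$. For independent copies $Y_0,Y_1$ of $Y$, set

$$C_i=h(Y_i),\qquad Y_t=(1-t)Y_0+tY_1 .$$

The velocity error and the population loss are

$$e_t=Y_1-Y_0-v(Y_t,t\mid C_0,C_1),\qquad R(h,v)=\int_0^1\mathbb E\|e_t\|^2\,dt .$$

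### 2.2 Recovery errors as test vectors

The recovery errors of the two endpoints are

$$\xi_i=Y_i-\mathbb E[Y_i\mid C_i],\qquad i=0,1 .$$

The target error $\xi_1$ is orthogonal to anything computed from $(Y_0,C_1)$. The velocity is close to such a quantity, because subtracting $t\xi_1$ from its spatial argument leaves

$$Y_t-t\xi_1=(1-t)Y_0+t\,\mathbb E[Y_1\mid C_1]. \tag{2}$$

The displacement $Y_1-Y_0$ contains all of $\xi_1$, whereas an $L(t)$-Lipschitz velocity can reproduce at most a fraction $tL(t)$ of it. The rest remains in $e_t$. The same holds for $-\xi_0$ with $1-t$ in place of $t$, and the two contributions add in squares because $\xi_0$ and $\xi_1$ are orthogonal.

## 3 REPRESENTATION GUARANTEES

We state the recovery theorem and then its optimality. Appendix A proves both.

### 3.1 Model and regularity

The following hypotheses are those of the original theorem, where $L$ and $\ell$ are written $\mathsf L_{\mathcal V}$ and $\underline{\mathsf L}_f$.

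**Assumption 1 (Velocity regularity).** There is a nonnegative integrable function $L$ on $[0,1]$ such that, for almost every $t$,

$$\|v(z,t\mid c_0,c_1)-v(z',t\mid c_0,c_1)\|\le L(t)\|z-z'\|\qquad (z,z'\in\mathbb R^D,\ \ c_0,c_1\in h(\mathcal Y)). \tag{3}$$

**Assumption 2 (Latent model).** The observation is $Y=f^\star(X)$, where $X$ has compact support $\mathcal X\subset\mathbb R^d$ and $f^\star$ is continuous. For some $\ell>0$,

$$\|f^\star(x)-f^\star(x')\|\ge \ell\|x-x'\|\qquad(x,x'\in\mathcal X).$$

Assumption 2 is used only for latent recovery. The encoder needs no regularity beyond measurability.

### 3.2 Representation recovery

**Theorem 1 (Recovery bound; Anonymous, 2027).** *Let Assumption 1 hold and let $R(h,v)<\infty$. Then $\beta[L]>0$ and*

$$\mathbb E\big\|Y-\mathbb E[Y\mid h(Y)]\big\|^2\le\frac{R(h,v)}{\beta[L]}. \tag{4}$$

*If Assumption 2 also holds, then*

$$\mathbb E\big\|X-\mathbb E[X\mid h(Y)]\big\|^2\le\frac{R(h,v)}{\ell^2\,\beta[L]}. \tag{5}$$

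In particular, at zero loss $Y$ is almost surely a function of $h(Y)$.

**Comparison with the earlier proof.** The original proof of (4) has four stages:

1. It passes to the conditional law of the endpoints given both representations and verifies that this law factorizes.
2. It fixes the source and bounds the variance of the velocity error using a conditional copy of the target.
3. It averages out the target and bounds the variance of the resulting function using two conditional draws of the source.
4. It combines these estimates through a nested variance decomposition and averages over the representations.

Our proof of (4) needs no conditional laws, auxiliary copies, or variance decomposition. It works with unconditional inner products, and a single estimate treats both endpoints.

**Comparison with the route through generation.** The output of the flow is a function of $(Y_0,C_1)$, so its mean-square distance from $Y_1$ is at least the recovery error. Theorem 3 of Anonymous (2027) therefore gives another bound of the form (4). That route requires ODE existence and Grönwall's inequality, and it loses the constant. For constant $L\ge1$ it multiplies the loss by $(e^{2L}-1)/(2L)$, whereas $1/\beta[L]=3L/2$.

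### 3.3 Optimality of the constant

Our proof discards all of the velocity error outside two directions. In the worst case this loses nothing.

**Proposition 1 (Sharpness).** *Fix a nonnegative integrable $L$, a number $\ell>0$, and $p\in(0,1)$. There are a three-point observation law, an encoder, and a velocity field satisfying Assumptions 1 and 2 for which*

$$\mathbb E\big\|Y-\mathbb E[Y\mid h(Y)]\big\|^2=\ell^2\,\mathbb E\big\|X-\mathbb E[X\mid h(Y)]\big\|^2=\ell^2p$$

*and*

$$R(h,v)=\ell^2p\,\big[(1-p)\beta[L]+2p\big].$$

Letting $p\to0$ shows that no larger number can replace $\beta[L]$ in (4) or (5). In the example, the encoder loses information only on a rare event. The two endpoints are then seldom ambiguous together, so the velocity can choose its slope to suit whichever one is ambiguous.

## 4 DISCUSSION

The recovery guarantee for PairedFM reduces to Bessel's inequality for the two recovery errors. This accounts for the form of $\beta[L]$, and Proposition 1 shows that a better constant would require further assumptions. The identification, generation, and grouped-pairing theorems of Anonymous (2027) are separate results, which we have not reproved.

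## A PROOFS

### A.1 Representation recovery

Write $\langle A,B\rangle=\mathbb E[A\cdot B]$ for the $L^2$ inner product. Let $\sigma^2=\mathbb E\|\xi_0\|^2=\mathbb E\|\xi_1\|^2$, which is the left side of (4).

**Proof of Theorem 1.** If $\beta[L]$ were zero, then $L(t)\ge1/t$ almost everywhere, contradicting integrability. Hence $\beta[L]>0$. In proving (4) we may assume $\sigma>0$.

*Orthogonality.* Independence gives $\mathbb E[\xi_1\mid Y_0,C_1]=\mathbb E[\xi_1\mid C_1]=0$. Thus $\xi_1$ is orthogonal to every square-integrable function of $(Y_0,C_1)$. Likewise, $\xi_0$ is orthogonal to every square-integrable function of $(Y_1,C_0)$. In particular,

$$\langle\xi_0,\xi_1\rangle=0,\qquad \langle Y_1-Y_0,\,\xi_1\rangle=\langle Y_1-Y_0,\,-\xi_0\rangle=\sigma^2 .$$

*The estimate.* Almost every $t$ satisfies (3), $L(t)<\infty$, and $e_t\in L^2$. Fix such a $t$ and write $V(z)=v(z,t\mid C_0,C_1)$, so that $V(Y_t)=Y_1-Y_0-e_t\in L^2$.

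By (2) and $C_0=h(Y_0)$, the vector $V(Y_t-t\xi_1)$ is a function of $(Y_0,C_1)$. By (3), it lies within $tL(t)\|\xi_1\|$ of $V(Y_t)$. It is therefore square-integrable and orthogonal to $\xi_1$, and Cauchy–Schwarz gives

$$\langle e_t,\xi_1\rangle=\sigma^2-\big\langle V(Y_t)-V(Y_t-t\xi_1),\,\xi_1\big\rangle\ \ge\ (1-tL(t))\,\sigma^2 .$$

Exchanging the roles of the endpoints gives

$$\langle e_t,-\xi_0\rangle=\sigma^2+\big\langle V(Y_t)-V(Y_t-(1-t)\xi_0),\,\xi_0\big\rangle\ \ge\ (1-(1-t)L(t))\,\sigma^2 .$$

*Bessel's inequality.* The vectors $\xi_1/\sigma$ and $-\xi_0/\sigma$ are orthonormal, so

$$\mathbb E\|e_t\|^2\ \ge\ \frac{\langle e_t,\xi_1\rangle^2+\langle e_t,-\xi_0\rangle^2}{\sigma^2}\ \ge\ \Big[(1-tL(t))_+^2+(1-(1-t)L(t))_+^2\Big]\sigma^2 .$$

Integrating over $t$ gives $R(h,v)\ge\beta[L]\,\sigma^2$, which is (4).

*Latent variables.* As in the original proof, let $X'$ be a conditionally independent copy of $X$ given $h(Y)$. The mean-square distance between two independent copies of a vector is twice its total variance. Applying this conditionally to $X$ and to $f^\star(X)$ gives

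$$2\ell^2\,\mathbb E\big\|X-\mathbb E[X\mid h(Y)]\big\|^2=\ell^2\,\mathbb E\|X-X'\|^2\le\mathbb E\|f^\star(X)-f^\star(X')\|^2=2\sigma^2 .$$

Now (5) follows from (4). ∎

### A.2 Optimality of the constant

**Proof of Proposition 1.** Let $X$ take the values $-1,0,1$ with probabilities $p/2,\,1-p,\,p/2$. Set $f^\star(x)=(\ell x,0)\in\mathbb R^2$ and $h(y)=\|y\|/\ell$. Assumption 2 holds, and $h(Y)=|X|$. By symmetry, $\mathbb E[X\mid h(Y)]$ and $\mathbb E[Y\mid h(Y)]$ vanish. The latent and observation recovery errors are therefore $p$ and $\ell^2p$.

For $0<t<1$, define

$$v(z,t\mid0,1)=\min\Big\{L(t),\frac1t\Big\}\,z,\qquad v(z,t\mid1,0)=-\min\Big\{L(t),\frac1{1-t}\Big\}\,z,$$

and let $v=0$ in all other cases. Assumption 1 holds. Since $C_i=0$ forces $Y_i=0$, the velocity error is as follows.

| $(C_0,C_1)$ | Probability | $e_t$ | $\mathbb E[\lVert e_t\rVert^2\mid C_0,C_1]$ |
|---|---|---|---|
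| $(0,0)$ | $(1-p)^2$ | $0$ | $0$ |
| $(0,1)$ | $p(1-p)$ | $(1-tL(t))_+\,Y_1$ | $\ell^2(1-tL(t))_+^2$ |
| $(1,0)$ | $p(1-p)$ | $-(1-(1-t)L(t))_+\,Y_0$ | $\ell^2(1-(1-t)L(t))_+^2$ |
| $(1,1)$ | $p^2$ | $Y_1-Y_0$ | $2\ell^2$ |

Averaging the last column and integrating over $t$ gives $R(h,v)=\ell^2p(1-p)\beta[L]+2\ell^2p^2$. ∎
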